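# Universal Approximation in Operator Norm on a Banach Space with Very Few Smooth Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that there is an infinite-dimensional Banach space $X$ on which one neural architecture approximates every $C^k$ map $X\to X$, together with its Fréchet derivatives, in operator norm and for every $k$. The approximation is uniform on compact sets. For maps whose $k$-th derivative is Hölder on balls, it is uniform on bounded sets. The space is an Argyros–Haydon space, and the architecture is an encoder-decoder network with one gated skip connection.

The key result is a nonlinear scalar-plus-compact theorem. Every $F:X\to X$ whose derivative is Hölder on balls has the form $F(x)=\lambda(x)x+K(x)$, where $\lambda$ is real-valued and $K$ is compact. In particular, every such map with bounded range has a fixed point.

## 1 Introduction

### 1.1 Main Results

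Let $X$ be a real Banach space, and let $C^k_F(X,X)$ be the space of $k$-times continuously Fréchet differentiable self-maps. For a set $B\subset X$ and a finite Borel measure $\nu$, put
$$\|F\|_{k,B}:=\max_{0\le i\le k}\sup_{x\in B}\|D^iF(x)\|,\qquad \|F\|_{\mathcal W^{k,p}_\nu}^p:=\sum_{i=0}^k\int_X\|D^iF(x)\|^p\,d\nu(x).$$
All derivatives are measured in operator norm. When $\dim X<\infty$, neural networks have the Universal Approximation (UA) property in both senses, with $B$ any bounded set [Ho].

**UA in operator norm meets two obstructions.** De Feo [dF, Theorem 4.3] identified them in infinite dimensions. First, Encoder-Decoder Architectures (EDAs) have finite-rank derivatives, so they cannot approach the identity. Second, no continuously parametrized architecture is dense if $\mathcal L(X)$ is nonseparable. He therefore passes to the weaker Bastiani topologies.

To compare the obstructions, he observes that the second is absent on the Argyros–Haydon space [AH], where every linear operator is scalar-plus-compact [dF, Remark 4.5]. But a skip connection removes the first. This suggests a question:

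*Is there an infinite-dimensional space on which Hornik's theorem holds for self-maps, at every order, with no weakening of the topology?*

**The linear theory does not decide the question.** The scalar-plus-compact property describes $DF(x)$ at each point. It controls higher derivatives only one variable at a time, and it gives no uniformity over a ball. For comparison, the map $(x_l)\mapsto(x_l^2)$ on $c_0$ has a compact derivative at every point, but is not compact. One has to exclude all maps of this kind.

**Smooth maps are scalar-plus-compact.** Argyros–Haydon spaces depend on two sequences of parameters. Theorem 3.1 gives the decomposition
$$F(x)=\lambda(x)\,x+K(x),$$
where $\lambda:X\to\mathbb R$ and $K:X\to X$ are limits of finite-dimensional maps, uniformly on bounded sets. For all admissible parameters, it holds for all continuous polynomials. If the parameters grow fast enough, it holds whenever $DF$ is Hölder on balls. Brouwer's fixed point theorem for bounded maps of this class follows (Corollary 3.2).

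**Gated architectures are universal in operator norm.** We use networks of the form
$$G(x)=g(\mathcal Ex)\,x+\mathcal D f(\mathcal Ex),$$
with a linear encoder $\mathcal E$, a linear decoder $\mathcal D$, and finite-dimensional networks $f,g$. Theorem 3.3 answers the question affirmatively. For every $k\ge1$, these maps approximate:

1. every $F\in C^k_F(X,X)$ in $\|\cdot\|_{k,B}$, for $B$ compact;
2. every such $F$ with derivatives of polynomial growth in $\mathcal W^{k,p}_\nu$, if $\nu$ has the matching moments;
3. every $F$ with $D^kF$ Hölder on balls in $\|\cdot\|_{k,B}$, for $B$ *bounded*, if the parameters grow fast enough.

**The proof compares two scales.** Suppose that the first-order Taylor remainder of $F$ stays away from zero along a weakly null sequence. In terms of the parameters $(m_j,n_j)$, the geometry of the target forces some sum of $n_j$ remainders to have norm at least $c\,n_j/m_j$. In the domain, we split each input into a sparse part and a part of size $O(1/m_j)$. A smooth scalar function hardly sees most sparse parts, and the small parts contribute $o(1/m_j)$ each. The same sum is therefore $o(n_j/m_j)$.

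### 1.2 Relation to the State of the Art

**Derivative-informed approximation.** The theorems of de Feo [dF], Oliveira and Pestov [OP], and Schmocker and Teichmann [ST] treat a derivative as a function of a point and of directions, with compact-open, integral or weighted control. Approximation in operator norm by finite-type polynomials goes back to Aron and Prolla [AP], for targets that are weakly uniformly continuous on bounded sets. None of these results gives operator-norm approximation of all smooth self-maps of an infinite-dimensional space.

**Spaces with very few operators.** Further scalar-plus-compact spaces have been built since [AH], including one without reflexive subspaces [AM] and, in a recent preprint, a reflexive one [Re]. These results concern linear operators. We use the linear theorem of [AH] as an input, and the case $k=1$ of statements 1 and 2 follows easily from it. To our knowledge, Theorem 3.1 is new already for quadratic maps.

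**Automatic weak continuity.** Weak sequential continuity of *scalar* functions is known for polynomials on spaces with the Dunford–Pettis property [Ry]. For uniformly smooth functions on $c_0$ and on $\mathscr L_\infty$-spaces, see Hájek [Ha] and Choi, Hájek and Lee [CHL]. Deville and Hájek [DH] prove compactness of smooth maps from $c_0$ into spaces whose dual has no complemented copy of $\ell_1$. Our target has dual isomorphic to $\ell_1$, and noncompact maps exist. The task is to classify them.

**Borrowed tools.** Step 1 of Lemma B.1 is a version of a lemma of Hájek [Ha], proved with a staircase in the spirit of Wells [We]. Step 3 adapts the Fourier proof of metric cotype by Mendel and Naor [MN]. Splitting a vector according to weights comes from [AH, Section 5]. Coordinatewise truncation is a standard substitute for bump functions; see [BR]. Gated skip connections appear in highway networks [SGS].

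**Outline.** Section 2 introduces the spaces and the architecture, and Section 3 states the theorems. Appendix A fixes notation. Appendix B proves a dimension-free estimate on $\ell_\infty^N$. Appendix C proves the structure theorem, and Appendix D the approximation theorem.

## 2 Argyros–Haydon Spaces and Gated Architectures

### 2.1 Argyros–Haydon Spaces

Fix integers satisfying
$$m_1\ge4,\quad n_1\ge m_1^2,\quad m_{j+1}\ge m_j^2,\quad n_{j+1}\ge m_{j+1}^2(4n_j)^{\log_2m_{j+1}}.\tag{2.1}$$
For each such choice, [AH] constructs finite sets $\Gamma_1\subsetneq\Gamma_2\subsetneq\cdots$ with union $\Gamma$, and a closed infinite-dimensional subspace $X\subset\ell_\infty(\Gamma)$. We call $X$ an *Argyros–Haydon space*.

The rank of $\gamma\in\Gamma$ is the least $d$ with $\gamma\in\Gamma_d$. Each $\gamma\notin\Gamma_1$ also has a weight $m_i^{-1}$, and we write $\operatorname{wt}\gamma=i$. We put $\operatorname{wt}=0$ on $\Gamma_1$. We use only the following four facts.

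**(X1) Encoders and decoders** [AH, Sections 3–4 and Proposition 5.12]. Let $\mathcal E_dx:=x|_{\Gamma_d}$. There are linear maps $\mathcal D_d:\ell_\infty(\Gamma_d)\to X$ with $\mathcal E_d\mathcal D_d=I$ and $\|\mathcal D_d\|\le2$. The operators $S_d:=\mathcal D_d\mathcal E_d$, with $S_0:=0$, are the partial sum projections of a shrinking finite-dimensional decomposition. In particular, a bounded sequence converging pointwise on $\Gamma$ to $x\in X$ converges weakly to $x$.

**(X2) Evaluation analysis** [AH, Section 4]. Let $\operatorname{wt}\gamma=i\ge1$. There are $a\le n_i$, integers $0=p_0<\dots<p_a$, functionals $b_r^*$ of norm at most one, and points $\xi_r$ of rank $p_r$, with $\operatorname{wt}\xi_r=i$ and $\xi_a=\gamma$, such that
$$x(\xi_t)=\sum_{r=1}^t\Big[\big((S_{p_r}-S_{p_r-1})x\big)(\xi_r)+m_i^{-1}b_r^*\big((S_{p_r-1}-S_{p_{r-1}})x\big)\Big]$$
for all $x\in X$ and $1\le t\le a$.

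**(X3) Lower estimate for skipped blocks** [AH, Proposition 4.8]. Let $j$ be even, let $j\le p_0<\dots<p_{n_j}$, and let $z_r=(S_{p_r-1}-S_{p_{r-1}})z_r$. Then
$$\Big|\sum_{r=1}^{n_j}z_r\Big|\ge\frac1{2m_j}\sum_{r=1}^{n_j}|z_r|.$$

**(X4) Very few operators** [AH, Theorem 7.4]. Every $T\in\mathcal L(X)$ equals $\Lambda(T)I$ plus a compact operator. The scalar part $\Lambda$ is a bounded linear functional on $\mathcal L(X)$.

A *modulus* is a nonzero concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$. We write $F\in C^{1,\omega}(X,Y)$ if $F\in C^1_F(X,Y)$ and, on each ball,
$$\|DF(x)-DF(y)\|\le C\,\omega(|x-y|),$$
with $C$ depending on the ball. For $j\ge2$, set
$$M_j:=2n_{j-1}m_j^{\,q_{j-1}},\qquad\text{where } q_i:=\log n_i/\log m_i.$$

**Definition 2.1 (Fast parameters).** The space $X$ is *$\omega$-fast* if $n_j\ge m_j^2\,N(\omega,M_j,m_j^{-2})$ for all $j\ge2$, where $N$ is the function in Lemma B.1.

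**Remark 2.2.** The number $M_j$ does not involve $n_j$. Hence $\omega$-fast spaces exist for every $\omega$, by a recursive choice of the parameters. For $\omega(t)=\sum_{r\ge1}2^{-r}\min(t,1)^{1/r}$, the class $C^{1,\omega}$ contains every map whose derivative is Hölder on balls, with any exponent. This choice gives the space in the abstract.

### 2.2 Gated Encoder-Decoder Architectures

A *network* means a finite-dimensional neural network with one hidden layer and activation $\tanh$. Networks are bounded, and so are all their derivatives.

We use Hornik's theorems [Ho, Theorems 1–4] in the following form, for $k\ge0$ and $1\le p<\infty$. Every $C^k$ map between finite-dimensional spaces can be approximated by networks in $\|\cdot\|_{k,B}$, for compact $B$. It can also be approximated in $\mathcal W^{k,p}_\nu$, for any finite measure $\nu$ for which its norm is finite.

**Definition 2.3 (Gated EDA).** A *gated EDA* on $X$ is a map
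$$G(x)=g(\mathcal E_dx)\,x+\mathcal D_df(\mathcal E_dx),$$
where $d\ge1$, and $g:\mathbb R^{\Gamma_d}\to\mathbb R$ and $f:\mathbb R^{\Gamma_d}\to\mathbb R^{\Gamma_d}$ are networks.

Once $d$ and the widths are fixed, $G$ has finitely many real parameters. Each $D^iG(x)$ is jointly continuous in these parameters and in $x$, in operator norm. So gated EDAs form a continuously parametrized class in the sense of [dF, Definition 4.1].

## 3 Structure and Universal Approximation Theorems

Throughout this section, $X$ is an Argyros–Haydon space. The proofs are in Appendices C and D.

### 3.1 Smooth Maps Are Scalar-Plus-Compact

**Theorem 3.1 (Nonlinear scalar-plus-compact property).** *Let $F:X\to X$ satisfy one of the following conditions:*

*(a) $F$ is a continuous polynomial;*

*(b) $X$ is $\omega$-fast and $F\in C^{1,\omega}(X,X)$.*

*Set $\lambda(x):=\Lambda(DF(x))$ and $K(x):=F(x)-\lambda(x)x$. Then $\lambda$ and $K$ are polynomials in case (a), and are of class $C^{1,\omega}$ in case (b). Moreover,*
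$$\lambda\circ S_d\to\lambda,\qquad S_d\circ K\circ S_d\to K\qquad\text{uniformly on bounded sets.}$$
*In particular, $K$ maps bounded sets to relatively compact sets.*

Although $\lambda$ is defined through $DF$, it loses no derivative.

**Corollary 3.2 (Brouwer's theorem for smooth maps).** *Let $X$ be $\omega$-fast. Every $F\in C^{1,\omega}(X,X)$ with bounded range is compact on bounded sets and has a fixed point.*

On $c_0$ this fails for $x\mapsto(1,\tau(x_1),\tau(x_2),\dots)$, where $\tau\in C_c^\infty(\mathbb R)$ fixes $0$ and $1$.

### 3.2 Universal Approximation under Operator Norms

**Theorem 3.3 (UA in operator norm).** *Let $k\ge1$, $F\in C^k_F(X,X)$ and $\epsilon>0$.*

*(i) For every compact $B\subset X$, there is a gated EDA $G$ with $\|F-G\|_{k,B}<\epsilon$.*

*(ii) Let $1\le p,b<\infty$, and suppose that $\|D^iF(x)\|\le C(1+|x|)^b$ for $0\le i\le k$. For every finite Borel measure $\nu$ with $\int|x|^{bp}d\nu<\infty$, there is a gated EDA $G$ with $\|F-G\|_{\mathcal W^{k,p}_\nu}<\epsilon$.*

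*(iii) Let $X$ be $\omega$-fast and let $D^kF$ be uniformly continuous on bounded sets. If $k=1$, assume also that $F\in C^{1,\omega}(X,X)$. Then (i) holds for every bounded $B\subset X$.*

**Remark 3.4 (The gate is needed).** Let $G$ be any composition of residual blocks $x\mapsto cx+\mathcal Df(\mathcal Ex)$ with constant coefficients $c$. Then $\Lambda(DG(x))$ does not depend on $x$. For $F(x)=x^*(x)x$ with $x^*\ne0$, we have $\Lambda(DF(x))=x^*(x)$. So ungated residual networks of arbitrary depth fail (i), even on a two-point set.

**Remark 3.5 (Mere $C^1$ regularity is not enough on balls).** Since $X^*$ is separable, $X$ has a $C^1_F$ bump function $\beta$ [DGZ, Chapter II]. For $y\neq0$, the map $\beta(\cdot)y$ is not weak-to-weak sequentially continuous. Gated EDAs are, and so are their uniform limits on bounded sets. Thus (iii) does not extend to all of $C^1_F$.

**Remark 3.6 (An unusual space is unavoidable).** If an infinite-dimensional space $Z$ has an unconditional basis, then $\mathcal L(Z)$ is nonseparable and [dF, Theorem 4.3] applies.

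If $Z$ is superreflexive, a normalized basic sequence $(z_l^*)\subset Z^*$ has an upper $\ell_r$-estimate for some $r>1$ [Ja]. For large even $k$, the polynomials $\sum_{l\in A}z_l^*(\cdot)^k$, $A\subset\mathbb N$, are therefore continuous. Evaluation at a bounded biorthogonal sequence shows that they are uniformly separated. Hence no class whose $k$-th derivatives at $0$ form a separable set satisfies (i) on $Z$.

**Remark 3.7.** The modulus is fixed before the space. We do not know whether one space satisfies Theorem 3.1(b) for all moduli at once.

## Appendix A. Basic notations

We write $|\cdot|$ for norms of vectors, $\|\cdot\|$ for operator norms, and $\#A$ for cardinality. The constant $C$ may change between occurrences. For a symmetric $i$-linear map $T$, we abbreviate $T(h,\dots,h)$ to $Th^i$. By polarization, $\|T\|\le C_i\sup_{|h|\le1}|Th^i|$.

A family is *bounded in $C^{1,\omega}$* if, on each ball, its derivatives and their $\omega$-constants are uniformly bounded. Concavity gives $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and $\min(t,1)\le\omega(t)/\omega(1)$.

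**Lemma A.1.** *Let $(H_l)$ be $C^k_F$ maps. Assume that, on each ball, their derivatives of orders $1,\dots,k$ are uniformly bounded and the maps $D^kH_l$ have a common modulus of continuity.*

*(a) If the $H_l$ are real-valued and converge pointwise, the limit is $C^k_F$ and obeys the same bounds.*

*(b) If $H_l\to0$ uniformly on balls, so do the derivatives of order at most $k$.*

*Proof.* For $|h|\le1$ and $\rho>0$,
$$\Big|DH(x)h-\frac{H(x+\rho h)-H(x)}\rho\Big|\le\sup_{|y-x|\le\rho}\|DH(y)-DH(x)\|.$$
Apply this successively to $H_l,DH_l,\dots,D^{k-1}H_l$, letting first $l\to\infty$ and then $\rho\to0$. This proves (b). In (a), it shows that each $D^iH_l(x)(h_1,\dots,h_i)$ converges. The bounds and the displayed inequality pass to the limit, which identifies the limits as Fréchet derivatives. ∎

## Appendix B. Smooth functions on finite-dimensional $\ell_\infty$ spaces

Let $J$ be a finite set. A $C^1$ function $f:\ell_\infty(J)\to\mathbb R$ is *$\omega$-regular* if, for all $w,w'$,
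$$\|Df(w)\|\le1,\qquad\|Df(w)-Df(w')\|\le\omega(|w-w'|).$$
A finite family $(u_l)\subset\ell_\infty(J)$ has *overlap at most $M$* if $\sum_l|u_l(\gamma)|\le M$ for all $\gamma\in J$. Equivalently, all signed sums of the $u_l$ have norm at most $M$.

**Lemma B.1 (Most sparse perturbations are invisible).** *For every modulus $\omega$ and all $M,\delta>0$, there is $N=N(\omega,M,\delta)$, independent of $J$, with the following property. If $f$ is $\omega$-regular, $a\in\ell_\infty(J)$, and $(u_l)$ has overlap at most $M$, then*
$$|f(a+u_l)-f(a)|+\|Df(a+u_l)-Df(a)\|\le\delta$$
*for all but at most $N$ indices $l$.*

*Proof.* Since $\delta$ is arbitrary, we may treat the two terms separately.

*Step 1: values.* Choose an integer $L\ge2$ with $\eta:=M(L^{-1}+\omega(M/L))\le\delta/2$. Fix a set of indices $A_0$. Let $A_0\supset A_1\supset\dots\supset A_L$ be uniformly distributed among the chains with prescribed cardinalities, where $\#A_r\le\#A_{r-1}/L$. Put
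$$z_r:=\frac1L\sum_{t=1}^r\sum_{l\in A_t}u_l.$$
Taylor's formula gives
$$|f(a+z_r)-f(a+z_{r-1})|\le\frac1L\sum_{l\in A_r}|Df(a+z_{r-1})u_l|+\frac ML\,\omega(M/L).$$
Given $A_1,\dots,A_{r-1}$, each index lies in $A_r$ with probability at most $1/L$. Also $\sum_l|Df(w)u_l|\le M$ for every $w$. Summing over $r$, we obtain
$$\mathbb E|f(a+z_L)-f(a)|\le\eta\qquad\text{for every base point }a.\tag{B.1}$$

Now take $\#A_r=L^{L-r}$, so that $A_L$ is a uniformly distributed singleton. Conditionally on $A_L=\{l\}$, the sets $A_r\setminus\{l\}$ form a uniform chain of the same kind, whose final sum is $z_L-u_l$. Applying (B.1) to this chain at the base point $a+u_l$ gives
$$\mathbb E\big[\,|f(a+z_L)-f(a+u_l)|\ \big|\ A_L=\{l\}\big]\le\eta.$$
Together with (B.1), this shows that the average of $|f(a+u_l)-f(a)|$ over any $L^L$ indices is at most $\delta$. So this quantity exceeds $\delta$ for fewer than $N_1(\delta):=L^L$ indices.

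*Step 2: one fixed direction.* Let $|v|\le1$, and choose $\rho>0$ with $\omega(\rho)\le\delta/4$. Then $Df(w)v$ is within $\delta/4$ of $(f(w+\rho v)-f(w))/\rho$. Step 1, at the points $a$ and $a+\rho v$, yields
$$|(Df(a+u_l)-Df(a))v|\le\delta$$
for all but at most $N_2(\delta):=2N_1(\rho\delta/4)$ indices.

*Step 3: all directions.* Choose a new integer $L\ge2$ with $\omega(M/L)<\delta/4$, and put $s:=2L^3$. Suppose that there are $N$ indices $l$, each with a unit vector $v_l$, such that
$$(Df(a+u_l)-Df(a))v_l>\delta.$$
We derive a contradiction when $N>s^2(L+1)^sN_2(\delta/(4s))+s^2$.

Draw $l_1,\dots,l_s$ independently and uniformly from these indices. For $t\in\{0,\frac1L,\dots,1\}^s$, set
$$\Phi(t):=Df\Big(a+\sum_{r=1}^st_ru_{l_r}\Big)\in\ell_1(J).$$
Fix $t$ and $r$. Start from $a+t_ru_{l_r}$ and add the other summands one at a time. Condition on the indices already used, which fixes both the base point and $v_{l_r}$. By Step 2, the next summand changes $Df(\cdot)v_{l_r}$ by more than $\delta/(4s)$ with probability at most $N_2(\delta/(4s))/N$. A union bound therefore gives a choice of *distinct* indices with
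$$|\Phi(t)v_{l_r}-Df(a+t_ru_{l_r})v_{l_r}|\le\delta/4\qquad\text{for all }t\text{ and }r.$$
For this choice,
$$\begin{aligned}\|\Phi(t)-\Phi(t')\|&\ge\delta/2&&\text{if }\{t_r,t'_r\}=\{0,1\}\text{ for some }r,\\ \|\Phi(t)-\Phi(t')\|&\le\omega(M/L)&&\text{if }\max_r|t_r-t'_r|\le1/L.\end{aligned}\tag{B.2}$$

Define $\Psi$ on $\mathbb Z_{2L}^s$ by $\Psi(z):=\Phi\big((\operatorname{dist}(z_r,2L\mathbb Z)/L)_r\big)$. Take independent random vectors $z,\zeta,\varepsilon$, each with independent coordinates, as follows:

- $z_r$ is uniform on $\mathbb Z_{2L}$;
- $\zeta_r=L$ with probability $1/(2L^2)$, and $\zeta_r=0$ otherwise;
- $\varepsilon_r$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

Let $\chi_\xi$ be the character with frequency $\xi$, and let $e(\xi)$ be the number of odd coordinates of $\xi$. Since $\sin(\pi/(2L))\ge1/L$,
$$\mathbb E\chi_\xi(\varepsilon)=\prod_r\cos^2\frac{\pi\xi_r}{2L}\le(1-L^{-2})^{e(\xi)}=\mathbb E\chi_\xi(\zeta).$$
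By Parseval's identity, every Hilbert-valued $\psi$ satisfies $\mathbb E|\psi(z+\zeta)-\psi(z)|^2\le\mathbb E|\psi(z+\varepsilon)-\psi(z)|^2$. The $\ell_1$ distance is the square of a Hilbertian distance, because $|c-c'|=\int(\mathbf 1_{y<c}-\mathbf 1_{y<c'})^2dy$. Hence
$$\mathbb E\|\Psi(z+\zeta)-\Psi(z)\|\le\mathbb E\|\Psi(z+\varepsilon)-\Psi(z)\|\le\omega(M/L)<\delta/4.$$
On the other hand, with probability $1-(1-1/s)^s>1/2$, some $r$ has $\zeta_r=L$ and $z_r\in\{0,L\}$. By (B.2), the left side is at least $\delta/4$. This is the required contradiction. ∎

## Appendix C. Smooth maps on Argyros–Haydon spaces

### C.1 Opening a gap in the coordinates

We first transfer Lemma B.1 to $X$. Given $\rho\ge1$, fix $\tau\in C_c^\infty(\mathbb R)$ with $\tau(t)=t$ for $|t|\le\rho$, and let it act coordinatewise. If $g$ ranges over a bounded family in $C^{1,\omega}(X,\mathbb R)$, the chain rule gives a constant $C$ such that
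$$C^{-1}\,g\circ\mathcal D_d\circ\tau\ \text{ is $\omega$-regular on $\ell_\infty(\Gamma_d)$, for all $g$ and $d$.}\tag{C.1}$$
Indeed, $\mathcal D_d\circ\tau$ and its first two derivatives are bounded independently of $d$.

**Lemma C.1 (Gap lemma).** *Let $(g_l)$ be bounded in $C^{1,\omega}(X,\mathbb R)$, and let $\kappa:\Gamma\to\mathbb N\cup\{0\}$. Let $w_l$ and $u_l^{r,r'}$, for $1\le r<r'$, be uniformly bounded elements of $\ell_\infty(\Gamma_{d_l})$, with $u_l^{r,r'}$ supported in $\{r<\kappa\le r'\}$.*

*For every $\delta>0$, there are $r$ and $l(1)<l(2)<\cdots$ such that, for every $t\ge1$ and $l=l(t)$,*
$$\big|g_l\big(\mathcal D_{d_l}(w_l+u_l^{r,r+t})\big)-g_l(\mathcal D_{d_l}w_l)\big|\le\delta.$$

*Proof.* Otherwise, for every $r$ there is $r'>r$ such that $u_l^{r,r'}$ changes the value by more than $\delta$, for all large $l$. Iterating, we obtain $r_0<r_1<\cdots$ with the following property. For every $N$, there is one $l$ for which each of $u_l^{r_0,r_1},\dots,u_l^{r_{N-1},r_N}$ changes the value by more than $\delta$.

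These vectors have disjoint supports, so their overlap is bounded independently of $N$. For large $N$, this contradicts Lemma B.1 and (C.1), with $\rho$ a bound for all $|w_l|+|u_l^{r,r'}|$. ∎

### C.2 Block sequences are sparse up to a small error

A *block sequence* is a sequence $z_l=(S_{d_l}-S_{d_{l-1}})z_l$, where $1\le d_0<d_1<\cdots$. We say that $z_l$ *uses* $i$ if $z_l(\xi)\ne0$ for some $\xi\in\Gamma_{d_l}$ with $\operatorname{wt}\xi=i$. The sequence is *$j$-separated* if each $i\ge j$ is used by at most one of its terms.

By (2.1), $q_j\ge\log_2n_{j-1}=q_{j-1}\log_2m_{j-1}$. So $q_j$ increases to infinity and $q_{j-1}/q_j\to0$. Also $\log n_{j-1}\le\log n_j/\log_2m_j$. It follows that
$$\log m_j+\log M_j=o(\log n_j).\tag{C.2}$$

**Lemma C.2.** *Let $j\ge2$, and let $(z_l)$ be a $j$-separated block sequence in the unit ball. Then*
$$\sum_l\big(|z_l(\gamma)|-4/m_j\big)_+\le M_j\qquad\text{for all }\gamma\in\Gamma.$$

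*Proof.* We first recall an estimate from [AH, Section 5]. If $\operatorname{wt}\gamma=i\ge1$ and $z_l$ does not use $i$, then
$$|z_l(\gamma)|\le4/m_i.\tag{C.3}$$
To see this, let $t$ be the largest index in (X2) with $p_t\le d_l$. The first $t$ summands add up to $z_l(\xi_t)=0$, or form an empty sum. Among the remaining terms, only the one involving $b_{t+1}^*$ can be nonzero, and it is at most $4/m_i$.

For finite $A$, put
$$\varphi(A):=\sup_\gamma\sum_{l\in A}|z_l(\gamma)|=\max_\pm\Big|\sum_{l\in A}\pm z_l\Big|.$$
Write $q=q_{j-1}$. We claim that
$$\varphi(A)\le\epsilon\,\#A+2n_{j-1}\epsilon^{-q}\qquad\text{for all }A\text{ and all }\epsilon\ge4/m_j.\tag{C.4}$$
This is clear for $\epsilon\ge1$. Let $\epsilon<1$, and assume inductively that (C.4) holds for all values at least $4\epsilon$. Fix $\gamma$ and let $i=\operatorname{wt}\gamma$.

If $i=0$, all $z_l(\gamma)$ vanish. If $i\ge j$, separation and (C.3) give $\sum_{l\in A}|z_l(\gamma)|\le1+\epsilon\,\#A$.

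Suppose that $1\le i<j$. At most $n_i$ of the intervals $(d_{l-1},d_l]$ contain one of the integers $p_1,\dots,p_a$ from (X2). Let $A_r$ consist of those $l\in A$ whose interval lies in $(p_{r-1},p_r)$. For these, $z_l(\gamma)=m_i^{-1}b_r^*(z_l)$. All remaining terms vanish at $\gamma$. Using (C.4) at $m_i\epsilon$, together with $n_i\le m_i^q$ and $m_i\ge4$, we get
$$\sum_{l\in A}|z_l(\gamma)|\le n_i+\frac1{m_i}\sum_{r\le a}\varphi(A_r)\le n_{j-1}+\epsilon\,\#A+\tfrac12n_{j-1}\epsilon^{-q}.$$
This proves (C.4). To conclude, take $\epsilon=4/m_j$ and let $A$ range over the finite subsets of $\{l:|z_l(\gamma)|>\epsilon\}$. ∎

### C.3 Smooth maps are asymptotically linear

**Proposition C.3.** *Let $F$ satisfy (a) or (b) of Theorem 3.1. For every $x\in X$ and every weakly null sequence $(z_l)$,*
$$|F(x+z_l)-F(x)-DF(x)z_l|\to0.\tag{C.5}$$
*Consequently, by (X4),*
$$|F(x+z_l)-F(x)-\lambda(x)z_l|\to0.\tag{C.6}$$

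*Proof.* In case (a), set $\omega(t)=t$. Let $R(z):=F(x+z)-F(x)-DF(x)z$. Then $R\in C^{1,\omega}$, $R(0)=0$ and $DR(0)=0$. Suppose that (C.5) fails.

*Step 1: reduction to a separated sequence.* The map $R$ is Lipschitz on balls. By a gliding hump argument, there are $\delta>0$ and a bounded block sequence with $|R(z_l)|>2\delta$. Choose norm-one functionals $\phi_l$ with $\phi_l(R(z_l))>2\delta$. Apply Lemma C.1 with
$$g_l=\phi_l\circ R,\qquad\kappa=\operatorname{wt},\qquad w_l=\mathcal E_{d_l}z_l,\qquad u_l^{r,r'}=-\mathbf 1_{\{r<\operatorname{wt}\le r'\}}w_l.$$
We obtain a bounded block sequence $(z'_t)$ such that $|R(z'_t)|>\delta$ and $z'_t$ uses no index in $(r,r+t]$. Each term uses only finitely many indices, so a subsequence is $(r+1)$-separated.

Rename this subsequence $(z_l)$. After rescaling the variable of $R$, we may assume $|z_l|\le1$.

*Step 2: the upper estimate.* We claim that
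$$\sigma_j:=\sup_{\#A=n_j}\Big|\sum_{l\in A}R(z_l)\Big|=o(n_j/m_j).\tag{C.7}$$
Fix $j>r$, a set $A$ with $\#A=n_j$, a functional $\phi$ of norm one, and $d\ge\max_{l\in A}d_l$. The constants below do not depend on these choices.

Put $\epsilon=4/m_j$. Let $v_l$ be $\mathcal E_dz_l$ with each coordinate clipped to $[-\epsilon,\epsilon]$, and let $u_l:=\mathcal E_dz_l-v_l$. Then $|u_l|\le1$, and $(u_l)_{l\in A}$ has overlap at most $M_j$ by Lemma C.2.

Let $f:=\phi\circ R\circ\mathcal D_d$. Since $z_l=\mathcal D_d(u_l+v_l)$, Taylor's formula gives
$$\sum_{l\in A}|\phi(R(z_l))|\le\Sigma+Cn_j\,\epsilon\,\omega(\epsilon),\qquad\Sigma:=\sum_{l\in A}\big(|f(u_l)|+\|Df(u_l)\|\big).$$
So it suffices to prove $\Sigma\le Cn_j/m_j^2$ for large $j$.

In case (b), use (C.1) with $\rho=2$. The truncation changes neither $f$ nor $Df$ on the unit ball, and both vanish at $0$. Lemma B.1 and Definition 2.1 give
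$$\Sigma\le C\big(N(\omega,M_j,m_j^{-2})+n_jm_j^{-2}\big)\le Cn_j/m_j^2.$$

In case (a), let $F$ have degree at most $k$. Both $f$ and $Df$ are sums of terms $w\mapsto Tw^i$ with $1\le i\le k$ and $\|T\|\le C$. Their values lie in $\mathbb R$ or in $\ell_1(\Gamma_d)$. For fixed signs $\theta_l$ and independent uniform random signs $\varepsilon_l^1,\dots,\varepsilon_l^{i-1}$,
$$\sum_l\theta_lTu_l^i=\mathbb E\,T\Big(\sum_l\varepsilon_l^1u_l,\ \dots,\ \sum_l\varepsilon_l^{i-1}u_l,\ \sum_l\theta_l\varepsilon_l^1\cdots\varepsilon_l^{i-1}u_l\Big).$$
The right side has norm at most $CM_j^i$. Khintchine's inequality in each coordinate, followed by Cauchy–Schwarz, gives $\sum_l|Tu_l^i|\le C\sqrt{n_j}\,M_j^i$. Thus $\Sigma\le C\sqrt{n_j}\,M_j^k$, which is $o(n_j/m_j^2)$ by (C.2). This proves (C.7).

*Step 3: the lower estimate.* The sequence $(R(z_l))$ is weakly null. Otherwise some functional would exceed a positive constant on infinitely many of its terms, giving $\sigma_j\ge cn_j$.

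Hence, for each even $j$, we can select $n_j$ of its terms arbitrarily close to skipped blocks as in (X3). Since $|R(z_l)|>\delta$, this gives $\sigma_j\ge\delta n_j/(2m_j)$, contradicting (C.7). ∎

### C.4 Proofs of Theorem 3.1 and Corollary 3.2

Choose $\gamma_l$ of rank $l$, and put $y_l:=\mathcal D_l\mathbf 1_{\{\gamma_l\}}$. Then $|y_l|\le2$ and $y_l(\gamma_l)=1$. The sequence $(y_l)$ tends to zero pointwise, hence weakly.

*Proof of Theorem 3.1.* *Step 1: regularity.* In case (a), $\lambda=\Lambda\circ DF$ is a polynomial. In case (b), (C.6) gives
$$\lambda(x)=\lim_{l\to\infty}\big(F(x+y_l)-F(x)\big)(\gamma_l).\tag{C.8}$$
The functions on the right form a bounded family in $C^{1,\omega}$, so $\lambda\in C^{1,\omega}$ by Lemma A.1(a). In both cases, $K$ belongs to the same class as $\lambda$.

*Step 2: weak-to-norm sequential continuity.* Let $(z_l)$ be weakly null. By Step 1, we may apply (C.5) to the map $\lambda(\cdot)y_1$. Since $D\lambda(x)z_l\to0$, this gives $\lambda(x+z_l)\to\lambda(x)$. Then (C.6) shows that
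$$K(x+z_l)-K(x)=\big[F(x+z_l)-F(x)-\lambda(x)z_l\big]-\big[\lambda(x+z_l)-\lambda(x)\big](x+z_l)$$
tends to zero in norm.

*Step 3: uniformity.* Let $H$ be $K$ or $\lambda(\cdot)y_1$. Since $S_dy_1=y_1$, it suffices to prove that $S_d\circ H\circ S_d\to H$ uniformly on balls.

If not, there are $\delta>0$, integers $s_l\to\infty$, a bounded sequence $(x_l)$ and norm-one functionals $\phi_l$ such that
$$g_l(x_l)>2\delta,\qquad g_l:=\phi_l\circ(H-S_{s_l}\circ H\circ S_{s_l}).$$
The family $(g_l)$ is bounded in $C^{1,\omega}$, with $\omega(t)=t$ in case (a). By continuity, we may assume that $x_l=S_{d_l}x_l$ for some $d_l\ge l$. Apply Lemma C.1 with
$$\kappa=\operatorname{rank},\qquad w_l=\mathcal E_{d_l}x_l,\qquad u_l^{r,r'}=\mathbf 1_{\Gamma_{r'}}\,\mathcal E_{d_l}(S_rx_l-x_l).$$
The support condition holds because $S_rx_l$ and $x_l$ agree on $\Gamma_r$. We obtain $r$ and a bounded sequence $(x'_t)$ such that $g_{l(t)}(x'_t)>\delta$ and $x'_t$ agrees with $S_rx_{l(t)}$ on $\Gamma_t$.

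As $S_r$ has finite rank, $S_rx_{l(t)}$ converges along a subsequence to some $x\in X$. Along this subsequence, both $x'_t$ and $S_{s_{l(t)}}x'_t$ converge to $x$ pointwise, hence weakly. By Step 2, and since $S_d\to I$ strongly, $g_{l(t)}(x'_t)\to0$. This is a contradiction. ∎

*Proof of Corollary 3.2.* Apply (C.6) with $z_l=ty_l$. This gives $t|\lambda(x)|\le2\sup|F|$ for all $t>0$. Hence $\lambda=0$ and $F=K$. Schauder's fixed point theorem applies on any closed ball containing the range of $F$. ∎

## Appendix D. Proof of the Universal Approximation Theorem

*Proof of Theorem 3.3.* Put $Q_d:=I-S_d$ and $\lambda:=\Lambda\circ DF\in C^{k-1}_F(X,\mathbb R)$. Steps 1–3 prove (i) and (ii) together.

*Step 1: multilinear maps.* For a bounded symmetric $i$-linear map $T:X^i\to X$ with $i\ge1$, define
$$\ell_T(h):=\Lambda\big(T(h,\dots,h,\cdot)\big),\qquad U_dT(h):=Th^i-S_dT(S_dh)^i-i\,\ell_T(h)\,Q_dh.$$
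The polynomial $h\mapsto Th^i$ has scalar part $i\ell_T$. If $K_T$ denotes its compact part, then
$$U_dT(h)=K_T(h)-S_dK_T(S_dh)+i\big(\ell_T(h)-\ell_T(S_dh)\big)S_dh.$$
Theorem 3.1(a) therefore gives
$$\sup_{|h|\le1}\Big(|\ell_T(h)-\ell_T(S_dh)|+|U_dT(h)|\Big)\to0.\tag{D.1}$$
The left side is a seminorm in $T$, bounded by $C\|T\|$ uniformly in $d$. So the convergence is uniform for $T$ in a norm-compact set. Note also that $\ell_{D^iF(x)}(h)=D^{i-1}\lambda(x)h^{i-1}$.

*Step 2: the gate.* For $0\le i\le k-1$,
$$D^i(\lambda\circ S_d)(x)h^i=D^i\lambda(S_dx)(S_dh)^i.$$
By continuity of $D^i\lambda$, and by (D.1) for $T=D^{i+1}F(x)$, we have $\|\lambda-\lambda\circ S_d\|_{k-1,B}\to0$ for compact $B$. In case (ii), all these derivatives are bounded by $C(1+|x|)^b$. Dominated convergence then gives convergence in $\mathcal W^{k-1,p}_\nu$.

Given $\eta>0$, Hornik's theorems now provide $d_0$ and a network $g$ such that $\tilde\lambda:=g\circ\mathcal E_{d_0}$ is within $\eta$ of $\lambda$. The distance is measured in $\|\cdot\|_{k-1,B}$ in case (i), and in $\mathcal W^{k-1,p}_\nu$ in case (ii).

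*Step 3: the finite-dimensional part.* For $d\ge d_0$, set
$$G_d(x):=S_dF(S_dx)+\tilde\lambda(x)\,Q_dx.$$
Then $G_d\to F$ uniformly on compact sets. For $1\le i\le k$, the Leibniz rule gives
$$\begin{aligned}D^i(F-G_d)(x)h^i={}&U_d[D^iF(x)](h)+S_d\big[D^iF(x)-D^iF(S_dx)\big](S_dh)^i\\&-\big(D^i\tilde\lambda(x)h^i\big)Q_dx+i\big(D^{i-1}(\lambda-\tilde\lambda)(x)h^{i-1}\big)Q_dh.\end{aligned}$$
The first three terms tend to zero, uniformly for $|h|\le1$ and $x$ in a compact set. The last is at most $3i\,\|D^{i-1}(\lambda-\tilde\lambda)(x)\|$.

In case (i), it follows that $\limsup_d\|F-G_d\|_{k,B}\le C_k\eta$. In case (ii), $F-G_d$ and its derivatives are bounded by $C(1+|x|)^b$ uniformly in $d$. Dominated convergence gives $\limsup_d\|F-G_d\|_{\mathcal W^{k,p}_\nu}\le C_k\eta$. Choose $\eta$, and then $d$, so that the error is below $\epsilon/2$.

Regard $g$ as a network on $\mathbb R^{\Gamma_d}$. Then
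$$G_d(x)=g(\mathcal E_dx)\,x+\mathcal D_d\varphi(\mathcal E_dx),\qquad\varphi(w):=\mathcal E_dF(\mathcal D_dw)-g(w)w.$$
The map $\varphi$ is $C^k$. In case (ii), it has finite Sobolev norm for the image of $\nu$ under $\mathcal E_d$. Replacing $\varphi$ by a sufficiently close network proves (i) and (ii).

*Step 4: bounded sets.* Under the assumptions of (iii), the derivatives of $F$ up to order $k$ are bounded on balls. Thus $F\in C^{1,\omega}$ also when $k\ge2$, and Theorem 3.1(b) applies.

By (C.8) and Lemma A.1(a), $\lambda$ is $C^k_F$ and $D^k\lambda$ is uniformly continuous on balls. The same then holds for $K$. Theorem 3.1 and Lemma A.1(b) give
$$\|\lambda-\lambda\circ S_d\|_{k,B}+\|K-S_d\circ K\circ S_d\|_{k,B}\to0$$
for every bounded $B$.

Fix a large $d$. On the compact set $\overline{\mathcal E_d(B)}$, approximate $\lambda\circ\mathcal D_d$ and $\mathcal E_d\circ K\circ\mathcal D_d$ in $C^k$ by networks $g$ and $f$. Since $B$ is bounded, the Leibniz rule shows that the resulting gated EDA is within $\epsilon$ of $F$ in $\|\cdot\|_{k,B}$. ∎
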